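# Learning Shortest Conditional Prediction Intervals in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Equal-tailed prediction intervals can be learned by convex optimization whenever two quantiles are linear in known features. Shortest intervals admit no consistent loss, and existing guarantees assume an accurate distribution estimate or a successful nonconvex fit. We show that linearity of the interval itself suffices. Suppose its center and radius have norm at most $B$ in a kernel space, and the conditional densities are unimodal with regularity constant $\kappa$. Then conditional coverage and oracle length can both be attained to accuracy $\epsilon$ with $(B\kappa/\epsilon)^{O(\log^2(\kappa/\epsilon))}$ samples and operations. The covariate distribution is arbitrary, and the density need not vary continuously with the covariates. For each fixed class of densities with non-flat endpoints, the cost is polynomial. The method extends to unions of intervals, boxes and ellipsoids. If the shortest interval is not a density level set, statistical query algorithms need $B^{\Omega(1/\epsilon)}$ resources.

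## 1 Introduction

A prediction interval should have the nominal coverage at each covariate value, and should be as short as that requirement allows. Under unimodality, the ideal choice is the highest density interval (HDI). Conformalized quantile regression [2] instead targets the equal-tailed interval, which is longer under skewness. Its advantage is computational: only the two endpoints need a model, and a convex loss fits them.

Su, Zhou and Luo [1] seek the same economy for the HDI. Their method, CoCP, alternates between fitting a radius and moving the center toward the denser endpoint. They prove descent at a single covariate value. Their regression theorem, however, assumes that the fitted center and radius are consistent. This leaves a basic question: *if the HDI belongs to the model and the conditional density is left unmodeled, can the HDI be found efficiently?*

Balancing the endpoints is not enough, because errors at different covariate values can cancel. Our main observation is that a wrong radius is always exposed by one of eight tests, obtained by sliding the proposed interval along the response axis. The right test depends on the unknown HDI, but only through seven linear comparisons. Polynomials of polylogarithmic degree can make these comparisons. The resulting statistic is essentially nonnegative at every covariate value, so cancellation cannot hide the error.

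The contributions are as follows. (1) **Efficient learning.** We give a quasi-polynomial algorithm with conditional coverage, oracle length and finite-sample marginal validity. It is polynomial for each fixed class with non-flat endpoints (Theorems 1 and 2). (2) **Regions beyond intervals.** The method handles multimodal and multivariate templates (Theorem 3), two directions left open in [1]. (3) **Obstructions.** Gradient methods over polynomials of bounded degree can fail for every choice of losses (Proposition 1). Without the level-set property, the problem is exponentially hard for statistical queries (Theorem 4).

## 2 Related Work

Plug-in methods extract small sets from an estimated conditional distribution [5, 6, 7], and Ohn [8] develops a minimax theory for conformal highest-density sets. In our model the density cannot be estimated uniformly. CoCP [1] and super-level-set regression [9] avoid density estimation through alternating nonconvex optimization. The shortest interval is not elicitable, so no single loss identifies it over rich classes [3, 4].

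Other work enforces coverage against a prescribed class of weights [10] and optimizes length under such constraints [11]. Gao et al. [12] study the complexity of small confidence ellipsoids without covariates. To our knowledge, no subexponential algorithm was known when only the conditional HDI is modeled.

Several tools are borrowed. The update rule and its potential argument are a kernel form of multicalibration and outcome indistinguishability [13, 14, 15]. Lemma 1 is Newman's construction [16], used as in [17, 18] for intersections of halfspaces. Kernels containing all polynomial degrees appear in [19]. Proposition 1 adapts the threshold-degree obstruction of [20, 21], and Theorem 4 uses the parity argument of [22]. The main new ingredient is the certificate in Proposition 2.

## 3 The Geometry of Efficient Intervals and a Global Certificate

Fix $\alpha\in(0,1/3]$ and put $\tau=1-\alpha$. Let $f(\cdot\mid x)$ be the conditional density of $Y$, and write $\Gamma(m,h;x)=\int_{m-h}^{m+h}f(y\mid x)\,dy$. An interval of negative radius is empty. Let $\varphi$ be a known feature map into the unit ball of a Hilbert space, and let $B,\kappa\ge2$.

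**Assumption 1 (Realizable HDI).** For almost every $x$, there is an interval $C^*(x)=[m^*(x)\pm h^*(x)]\subseteq[-1,1]$ of conditional mass $\tau$ such that:

- **(R1)** $m^*=\langle\theta_m,\varphi\rangle$ and $h^*=\langle\theta_h,\varphi\rangle$, with $\|\theta_m\|,\|\theta_h\|\le B$.
- **(R2)** $f(\cdot\mid x)\le\kappa$, and $\Gamma(m^*,h^*+t;x)\ge\tau+t/\kappa$ for $0\le t\le1/\kappa$.
- **(R3)** For some $\lambda(x)$, the density is a.e. at least $\lambda(x)$ on $C^*(x)$ and at most $\lambda(x)$ outside it.

Every shortest interval of a unimodal density satisfies (R3). The assumption allows heavy tails, jumps, plateaus and HDIs at a support boundary. We measure a band $C=[m\pm h]$ by

$$\operatorname{Err}(C)=\mathbb E\,|\Gamma(m(X),h(X);X)-\tau|+\mathbb E\,|h(X)-h^*(X)|.$$

**Local balance can fail.** Low-degree statistics may reveal no dependence between $X$ and $Y$.

**Proposition 1.** For every $K\ge1$, there is a distribution with $X\in\mathbb R^2$ and unimodal conditional densities that satisfies Assumption 1 with affine features, $B=2$ and $\kappa=\kappa(\alpha)$, and has two further properties:

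1. $\mathbb E[P(X)\mid Y]=\mathbb E P(X)$ for every polynomial $P$ of degree at most $K$.
2. Every constant band has error at least $2^{-O_\alpha(K^2)}$.

Suppose the center and radius are each modeled by an intercept and centered polynomials of degree at most $K$. By property 1, population gradient steps from a constant band never leave the constant bands, whatever the losses. This covers such implementations of CoCP at every temperature, since its least-squares warm start is constant here. The example has flat-topped densities, so its shortest intervals are not unique.

**Landmarks.** Fix $x$ and $0<r\le1/\kappa$, and set

$$\xi=\frac{r^2}{20\kappa},\qquad \varsigma=\frac{\xi}{20\kappa}.$$

Let $w:\mathbb R\to[0,\kappa]$ be any working function supported on $[-6,6]$. Among intervals with center in $[-4,4]$, radius at most $2$ and $w$-mass at least $\tau$, let $[m\pm h]$ be the leftmost shortest one.

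Then $\gamma_w(t)=\int_{t-h}^{t+h}w$ is at most $\tau$ on $[-4,4]$, with equality at $m$. Move left and right from $m$ until $\gamma_w$ first equals $\tau-\xi$, stopping at $\pm4$ if necessary. Call the resulting points $t_-$ and $t_+$. If no admissible interval exists, call $w$ *deficient* and set $h=2$ and $m=t_-=t_+=0$.

**Signals.** Put $I_t=\mathbf 1_{[t-h,t+h]}$ and define the windows

$$V_1=I_m,\quad V_2=I_{t_-},\quad V_3=I_{t_+},\quad V_4=\frac18\int_{t_-}^{t_+}I_t\,dt,\quad V_5=I_{t_0+\beta}-I_{t_0-\beta}.$$

Here $0<\beta\le1/2$, and $t_0\in[m-\beta,m+\beta]$ solves $\gamma_w(t_0+\beta)=\gamma_w(t_0-\beta)$. It exists by the intermediate value theorem, because $m$ maximizes $\gamma_w$. If $w$ is deficient or $|m|>3$, set $V_5=0$ instead. The signals are $D_j=\int V_j\,(f-w)$.

Write $g=h-h^*$, $a=m^*-g$ and $b=m^*+g$. When $g>0$, the window $I_t$ contains $C^*$ exactly for $t\in[a,b]$. Select the test in the first row whose condition holds.

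| Row | Condition | Test |
|---|---|---|
| 1 | $g<0$ | $-D_1$ |
| 2 | $t_-+h<m^*-h^*$ | $-D_2$ |
| 3 | $t_+-h>m^*+h^*$ | $-D_3$ |
| 4 | $a>t_+$ | $D_3-D_1$ |
| 5 | $b<t_-$ | $D_2-D_1$ |
| 6 | $b>t_+$ | $D_3$ |
| 7 | $a<t_-$ | $D_2$ |
| 8 | otherwise | $8D_4-(a-t_-)D_2-(t_+-b)D_3$ |

**Proposition 2 (Sliding-window certificate).** Under Assumption 1, every test lies in $[-22,22]$. If $|g|\ge r$, the selected test is at least $\xi/2$. This remains true if comparisons whose two sides differ by at most $\varsigma$ are answered arbitrarily.

## 4 Co-optimizing Interval Geometry via Kernel Residual Updates

The algorithm maintains a working function for each $x$. It corrects only the five window signals, so the working function need not approach $f$.

Let $\mathcal W$ be the convex set of functions $[-6,6]\to[0,\kappa]$. Projection onto $\mathcal W$ is pointwise clipping. At step $i$, let $V_i(y\mid x)\in\mathbb R^5$ collect the windows of $w_i(\cdot\mid x)$. Collect its landmarks in $\zeta_i(x)=(m,h,t_-,t_+)/8$, and put $\psi_i(x)=(\varphi(x),\zeta_i(x))$.

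**Algorithm 1.** The inputs are $n$ training pairs, $n$ calibration pairs, and parameters $r,\beta$.

1. Set $s_1=0$.
2. For $i=1,\dots,n$, put $w_i(\cdot\mid x)=\operatorname{Proj}_{\mathcal W}s_i(\cdot\mid x)$ and
$$R_i=V_i(Y_i\mid X_i)-\int V_i(y\mid X_i)\,w_i(y\mid X_i)\,dy,$$
$$s_{i+1}(y\mid x)=s_i(y\mid x)+n^{-1/2}e^{\langle\psi_i(x),\psi_i(X_i)\rangle}\langle R_i,V_i(y\mid x)\rangle.$$
3. Draw $I$ uniformly from $\{1,\dots,n\}$. Let $\widehat m(x),\widehat h(x)$ be the center and radius of $w_I(\cdot\mid x)$.
4. Let $\widehat q$ be the $\lceil(n+1)\tau\rceil$-th smallest of the calibration scores $|Y-\widehat m(X)|-\widehat h(X)$ and $+\infty$.
5. Return $\widehat C(x)=[\widehat m(x)\pm(\widehat h(x)+\widehat q)]$.

**Cost.** To evaluate at a point $x$, replay the stored updates. Each $s_i(\cdot\mid x)$ is piecewise linear with $O(i)$ pieces. Its landmarks are found by solving quadratics on pairs of pieces. Training and prediction therefore take $\operatorname{poly}(n)$ real operations and inner products of features.

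**Lyapunov descent.** Let $\mathcal F$ be the reproducing kernel Hilbert space of $e^{\langle\cdot,\cdot\rangle}$, with feature map $\Phi$. Write $D_i(x)$ for the vector of signals at step $i$, and define

$$v_i=\mathbb E_X[\Phi(\psi_i(X))\otimes D_i(X)].$$

**Proposition 3.** For i.i.d. data with $f\le\kappa$, we have $\mathbb E\|v_I\|^2=O(\kappa/\sqrt n)$.

## 5 Theoretical Properties

Split calibration gives $\mathbb P(Y\in\widehat C(X))\ge1-\alpha$ under exchangeability alone [25]. The remaining guarantees concern i.i.d. data and $\epsilon,\delta\in(0,1/2)$. Proofs are in Appendix A.

### 5.1 Conditional Coverage and Optimal Length

**Theorem 1 (Quasi-polynomial learning).** There are absolute constants $c,C>0$ with the following property. Under Assumption 1, run Algorithm 1 with $r=c\epsilon^2\kappa^{-8}$, $\beta=1/2$ and

$$n\ge\delta^{-2}\,(B\kappa/\epsilon)^{C\log^2(\kappa/\epsilon)}.$$

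Then $\operatorname{Err}(\widehat C)\le\epsilon$ with probability at least $1-\delta$.

The bound does not involve the feature dimension, and it is polynomial in $B$ for fixed $\kappa,\epsilon$. The next condition is a quantitative form of the non-flat endpoint assumption in [1, Appendix B].

**Assumption 2 (Non-flat endpoints).** Within distance $1/\kappa$ of each endpoint of $C^*(x)$, the density is Lipschitz. Its derivative lies a.e. in $[1/\kappa,\kappa]$ at the left endpoint and in $[-\kappa,-1/\kappa]$ at the right endpoint.

**Theorem 2 (Polynomial learning).** Under Assumptions 1 and 2, take $r=10^{-4}\kappa^{-6}$, $\beta=\epsilon\kappa^{-C_1\log^2\kappa}$ and

$$n\ge\delta^{-2}\epsilon^{-12}(B\kappa)^{C_2\log^2\kappa},$$

for suitable absolute constants $C_1,C_2$. With probability at least $1-\delta$, both $\operatorname{Err}(\widehat C)$ and $\mathbb E_X|\widehat m-m^*|$ are at most $\epsilon$.

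### 5.2 Multimodal and Multivariate Regions

Let $Y\in[0,1]^k$, and let $(C_z)_{z\in Z}$ be closed subsets of this cube, with $Z\subseteq[-1,1]^p$ compact. Write $|U|$ for volume. We assume that nets of $Z$, membership in $C_z$ and distance to $\partial C_z$ are computable in polynomial time.

**Assumption 3 (Realizable template).**

- **(T1)** $|C_z\triangle C_{z'}|\ge\|z-z'\|/\kappa$, and $C_z\triangle C_{z'}$ lies within distance $\kappa\|z-z'\|$ of $\partial C_z$. The $t$-neighborhood of $\partial C_z$ has volume at most $\kappa t$.
- **(T2)** The set $C^*(x)=C_{z^*(x)}$ has conditional mass $\tau$ and satisfies (R3). Each coordinate of $z^*$ is linear in $\varphi$, with norm at most $B$.
- **(T3)** $f\le\kappa$, and $|\{y:|f(y\mid x)-\lambda(x)|\le t\}|\le\kappa t^{1/\kappa}$ for $t>0$.

Condition (T1) holds for boxes, ellipsoids and unions of a fixed number of intervals, when their widths and gaps are bounded below. Condition (T3) is Polonik's margin condition [24].

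**Theorem 3.** Under Assumption 3, there is an algorithm that returns $\widehat C$ with $\mathbb E_X|\widehat C(X)\triangle C^*(X)|\le\epsilon$, with probability at least $1-\delta$. It uses $\delta^{-O(1)}(B/\epsilon)^{O(\log^2(1/\epsilon))}$ samples and operations, where the constants depend only on $\alpha,\kappa,k,p$.

In particular, the mean conditional coverage error is at most $\kappa\epsilon$.

### 5.3 Hardness Without the Level-Set Property

A statistical query of tolerance $\upsilon$ returns the expectation of a $[-1,1]$-valued function of $(X,Y)$, with adversarial error at most $\upsilon$.

**Theorem 4.** Replace (R3) by the requirement that $C^*(x)$ be a shortest interval of mass $\tau$. Let $\kappa=2/\alpha$ and $B\ge2$, and let $\epsilon$ be sufficiently small in terms of $\alpha$. Suppose an algorithm making $N_q$ queries of tolerance $\upsilon$ achieves error at most $\epsilon$ with probability at least $1/2$ on every such distribution. Then

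$$N_q/\upsilon^2\ge B^{\Omega_\alpha(1/\epsilon)}.$$

## 6 Conclusions

A correct linear or kernel model for the HDI is enough to learn it in quasi-polynomial time. No consistency assumption on a density estimator or a nonconvex optimizer is needed. The level-set property makes this possible: without it, the statistical query complexity is exponential in $1/\epsilon$.

Some questions remain. We do not prove a bound polynomial in $B$, $\kappa$ and $1/\epsilon$ jointly. Proposition 1 forces degree $\Omega(\sqrt{\log(1/\epsilon)})$ for polynomial moment tests, while our certificate has degree $O(\log^2(1/\epsilon))$. That proposition does not exclude other kinds of algorithms. Our sample bounds are also large, and we make no claim of practical performance.

## Appendix A: Proofs of the Main Results

### A.1 Standing Notation

We suppress $x$ in pointwise arguments and write $C^*=[\ell^*,u^*]$. Conditions (R2) and (R3) give $\lambda\ge1/(2\kappa)$. Condition (R3) also gives, for every measurable $U$,

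$$\int_U f\le\tau+\lambda\,(|U|-|C^*|).\tag{1}$$

The function $\Gamma$ is $\kappa$-Lipschitz in its center and $2\kappa$-Lipschitz in its radius. The *size* of a polynomial is the sum of the absolute values of its coefficients.

### A.2 Auxiliary Lemmas

**Lemma 1 (Polynomial selection).** Fix an integer $J$ and let $0<\varsigma,\vartheta\le1/2$. There are nonnegative polynomials $\pi_\sigma(L)$, indexed by $\sigma\in\{\pm1\}^J$, of degree $K=O_J(\log(1/\varsigma)\log(1/\vartheta))$ and size $\varsigma^{-O(K)}$, with the following property. For $L\in[-8,8]^J$, their sum $W$ is at least $1$, and the patterns with $\sigma_jL_j<-\varsigma$ for some $j$ have total weight at most $\vartheta W$.

*Proof.* Let $k_0=\lceil\log_9(J/\vartheta)\rceil$ and

$$Q(t)=\prod_{i=0}^{\lceil\log_2(8/\varsigma)\rceil}\Big(1+\frac{t}{2^i\varsigma}\Big)^{2k_0},\qquad \pi_\sigma(L)=\prod_{j=1}^JQ(\sigma_jL_j).$$

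Then $W=\prod_j(Q(L_j)+Q(-L_j))\ge1$. For $t\in[\varsigma,8]$, no factor of $Q(-t)$ exceeds the corresponding factor of $Q(t)$. For some $i$ we have $t/(2^i\varsigma)\in[1,2]$, so $Q(-t)\le9^{-k_0}Q(t)$. Apply a union bound to the product distribution $\pi_\sigma/W$. ∎

**Lemma 2 (Polynomial tests).** Let $S=\sum_jP_jD_j$, where the $P_j$ are polynomials in $m^*,h^*$ and the landmarks, of degree at most $K$ and total size $A$. At step $i$,

$$|\mathbb E_XS|\le A\,(8B\sqrt K)^K\,\|v_i\|.$$

*Proof.* Each variable is a linear functional of $\psi_i$ of norm at most $8B$. We may take $\Phi(\psi)=(\psi^{\otimes l}/\sqrt{l!})_{l\ge0}$. A product of $l$ variables then has $\mathcal F$-norm at most $\sqrt{l!}\,(8B)^l$. Apply Cauchy–Schwarz. ∎

**Lemma 3 (Calibration).** Suppose the uncalibrated band has error $\mathcal E$, and put $\omega=\sqrt{\log(4/\delta)/(2n)}+2/n$. If $\kappa^3\mathcal E+\kappa^2\omega$ is below a small absolute constant, then $\operatorname{Err}(\widehat C)=O(\kappa^3\mathcal E+\kappa^2\omega)$ with probability at least $1-\delta/2$.

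*Proof.* The score has continuous distribution function $H(t)=\mathbb E\Gamma(\widehat m,\widehat h+t)$. Replacing $\widehat h$ by $h^*$ changes it by at most $2\kappa\mathcal E$. For $0\le t\le1/\kappa$, inequality (1) gives

$$H(-t)\le\tau+2\kappa\mathcal E-t/\kappa.$$

The nonnegative variable $\tau-\Gamma(\widehat m,h^*)$ has mean at most $2\kappa\mathcal E$. Since $\tau-\alpha\ge1/3$, the interval $[\widehat m\pm h^*]$ meets $C^*$ with probability at least $1/2$.

On that event, increasing its radius by $t$ adds mass at least $t/(4\kappa)$. If $|\widehat m-m^*|\le t/2$, this follows from (R2). Otherwise, the added part contains a subinterval of $C^*$ of length $t/2$. Hence

$$H(t)\ge\tau-4\kappa\mathcal E+t/(8\kappa).$$

The Dvoretzky–Kiefer–Wolfowitz inequality gives $|H(\widehat q)-\tau|\le\omega$ with the stated probability. Thus $|\widehat q|\le8\kappa(4\kappa\mathcal E+2\omega)$. Calibration changes the error by at most $(2\kappa+1)|\widehat q|$. ∎

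### A.3 Proof of Proposition 1

**Step 1: Profiles.** Put $\iota=(1/\tau-1)/4$. Choose an even, nonnegative, Lipschitz, unimodal function $F$ with integral $2/\tau$. Require it to equal its maximum $1$ on $[-1-2\iota,1+2\iota]$ and to have constant negative slope on $[7,14]$.

For small $|g|$, choose a Lipschitz unimodal function $G_g$ that is affine in $g$ and has integral $2(1-g)/\tau$. Require it to be supported in $[8,12]$ and to equal its maximum $1$ on $[10\pm(1+2\iota)]$. Convex combinations of two symmetric trapezoids suffice.

Set $F_g=(1-g)F-gG_g$. For a sufficiently small $g_0=g_0(\alpha)\le\iota/2$, this is nonnegative and unimodal whenever $|g|\le g_0$. After normalization, both $F_g$ and $G_g$ have plateau height $\tau/(2(1-g))$.

Let $J_0=[-\iota,\iota]$ and $J_1=10+J_0$. Then $[\mu\pm(1-g)]$ is an HDI of $F_g$ for $\mu\in J_0$, and of $G_g$ for $\mu\in J_1$.

**Step 2: Covariates.** Write $x=(\mu,g)$ and $A=\{g:g_1\le|g|\le g_0\}$. We claim that, for some $g_1=2^{-O_\alpha(K^2)}$, there are nonnegative measures $\nu_i$ on $J_i\times A$, of combined mass $1$, such that

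$$\int gP\,d\nu_0=\int P\,d\nu_1\qquad\text{whenever }\deg P\le K+1.\tag{2}$$

Otherwise, strict separation from a compact convex hull gives a polynomial $P=\sum_jg^jP_j(\mu)$ with $gP>0$ on $J_0\times A$ and $P<0$ on $J_1\times A$.

Let $\|\cdot\|$ be the supremum norm on $[-11,11]$. Chebyshev's bound on polynomial growth gives $\|P_j\|\le\Lambda\sup_{J_i}|P_j|$, with $\Lambda=2^{O_\alpha(K)}$. As a function of $\log g$, the envelope $\max_j\log(g^j\|P_j\|)$ has at most $K+2$ linear pieces. At the midpoint of the longest piece in $[\log g_1,\log g_0]$, one term exceeds every other by a factor of at least $(g_0/g_1)^{1/(2K+4)}$.

Choose $g_1$ so that this factor exceeds $(K+1)\Lambda$. The dominant term $j$ then determines the signs of $P(\mu,g)$ and $P(\mu,-g)$ at a maximizer $\mu$ of $|P_j|$ on either $J_i$. On $J_0$ these signs differ, so $j$ is odd. On $J_1$ they agree, so $j$ is even. This contradiction proves (2).

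**Step 3: The joint law.** Let it be proportional to $\nu_0(dx)F_g(y)\,dy+\nu_1(dx)G_g(y)\,dy$. For $\deg P\le K$, applying (2) to $PG_g(y)$ gives

$$\int PF_g(y)\,d\nu_0+\int PG_g(y)\,d\nu_1=F(y)\int(1-g)P\,d\nu_0.$$

This proves property 1. It also shows that $Y$ has density at most $\tau/2$.

A constant band of error $\mathcal E$ therefore has radius at least $1-\mathcal E/\tau$. Since $h^*=1-g$, we obtain $\mathcal E\ge\mathbb E g_+-\mathcal E/\tau$. Taking $P=1$ in (2) gives $2\int g_+\,d\nu_0\ge g_1$. The law of $X$ is within a constant factor of $\nu_0+\nu_1$, so $\mathcal E=\Omega(g_1)$.

Finally, divide $Y$ by $12$ and take $\varphi(x)=(1,\mu,g)/12$. Condition (R2) holds with $\kappa=\kappa(\alpha)$, because each HDI stays a fixed distance inside its plateau. ∎

### A.4 Proof of Proposition 2We have $|D_j|\le1$ for $j\le4$, and $a,b\in[-3,3]$. This gives the bound $22$. Now assume $|g|\ge r$.

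If row 1 is selected, then $g\le-r$, so $w$ is not deficient. Inequality (1) gives $-D_1\ge r/\kappa$. In every other row, $g\ge r$.

If $w$ is deficient, then $a\le-1$ and $b\ge1$, and row 6 is selected. Condition (R2) gives $D_3\ge\Gamma(0,2)-\tau\ge\kappa^{-2}$.

Suppose from now on that $w$ is not deficient. Put $\gamma(t)=\Gamma(t,h)$ and $\Delta=\gamma-\gamma_w$. Then

$$\gamma\ge\tau\ \text{ on }[a,b],\qquad \tau-\xi\le\gamma_w\le\tau\ \text{ on }[t_-,t_+].$$

**Rows 2 and 3.** The relevant window meets $C^*$ in length at most $\varsigma$. The test is therefore at least $\tau-\xi-\alpha-\kappa\varsigma\ge\xi$.

**Monotonicity.** For $t\in[\ell^*-h,a]$, the point $t+h$ lies in $C^*$ and $t-h$ does not. By (R3), $\gamma$ is nondecreasing on this interval. Once row 2 has been rejected, $t_-\ge\ell^*-h-\varsigma$. Consequently,

$$\gamma(t)\ge\gamma(s)-\xi/10\qquad\text{for }t_-\le s\le t\le a+\varsigma.\tag{3}$$

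Rejection of row 3 gives the reflected statement on $[b-\varsigma,t_+]$.

**Rows 4 and 5.** In row 4, $t_+\le a+\varsigma<4$, so $\gamma_w(t_+)=\tau-\xi$. By (3),

$$D_3-D_1=\gamma(t_+)-\gamma(m)+\xi\ge0.9\,\xi.$$

Row 5 is symmetric.

**Rows 6 and 7.** In row 6, $t_+\in[a-\varsigma,b+\varsigma]$, so again $t_+<4$. Thus $D_3\ge\xi-\kappa\varsigma\ge\xi/2$. Row 7 is symmetric.

**Row 8.** Put $a'=a+\varsigma$ and $b'=b-\varsigma$. Then

$$[m^*\pm r/2]\subseteq[a',b']\subseteq[t_-,t_+].$$

On $[a',b']$ we have $\Delta\ge0$. On $[m^*\pm r/2]$, condition (R2) gives $\Delta\ge r/(2\kappa)$. Hence $\int_{a'}^{b'}\Delta\ge10\xi$.

On $[t_-,a']$, inequality (3) gives $\Delta(t)\ge\Delta(t_-)-1.1\xi$. The reflected bound holds on $[b',t_+]$. These two intervals have total length at most $8$, so

$$\int_{t_-}^{t_+}\Delta-(a'-t_-)\Delta(t_-)-(t_+-b')\Delta(t_+)\ge1.2\,\xi.$$

Replacing $a',b'$ by $a,b$ costs at most $2\varsigma<0.2\xi$. ∎

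### A.5 Proof of Proposition 3

Define

$$\Omega(s)=\max_{w\in\mathcal W}\{\langle s,w\rangle-\tfrac12\|w\|_2^2\}.$$

Its gradient is $\operatorname{Proj}_{\mathcal W}$, which is $1$-Lipschitz. The potential $\Pi_i=\mathbb E_X[\Omega(s_i)-\langle s_i,f\rangle]$ satisfies $\Pi_1\le0$. Taking $w=f|_{[-6,6]}$ gives $\Pi_i\ge-\kappa/2$.

Given the past, $\widehat v_i=\Phi(\psi_i(X_i))\otimes R_i$ has mean $v_i$. The increment $s_{i+1}-s_i$ is $O(n^{-1/2})$ and is supported on $[-6,6]$. Smoothness of $\Omega$ therefore gives

$$\Pi_{i+1}\le\Pi_i-n^{-1/2}\langle\widehat v_i,v_i\rangle+O(1/n).$$

Take expectations and sum over $i$. ∎

### A.6 Proof of Theorem 1

Apply Lemma 1 to the seven comparisons in the table, with $\vartheta=\xi/100$. The difference of the two sides of each comparison lies in $[-8,8]$. Let $T_\sigma$ be the test selected by the answers $\sigma$, and put $S=\sum_\sigma\pi_\sigma T_\sigma$.

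Always $|S|\le22W\le r^{-O(\log^2(1/r))}$. When $|g|\ge r$, Proposition 2 gives

$$S\ge W\big[(1-\vartheta)\xi/2-22\vartheta\big]\ge\xi/4.$$

Choose an integer $l=O(\log^2(1/r))$ such that $r^l|S|\le r\xi/4$ everywhere. The factor $(g^2/r)^l$ is at most $r^l$ when $|g|<r$, and at least $1$ when $|g|\ge\sqrt r$. Thus, at almost every $x$,

$$(g^2/r)^l\,S\ge\frac\xi4\Big(\mathbf 1\{|g|\ge\sqrt r\}-r\Big).\tag{4}$$

The left side has the form required by Lemma 2, with degree $K=O(\log^2(1/r))$ and size $r^{-O(K)}$. At the selected iteration, it follows that

$$\mathbb P_X(|g|\ge\sqrt r)\le r+(B/r)^{O(K)}\|v_I\|.$$

By Proposition 3 and Markov's inequality, the last term is at most $r$ with probability at least $1-\delta/2$. On this event, $\mathbb E|g|\le5\sqrt r$ and $\|v_I\|\le r$.

It remains to bound conditional coverage. Put $A=\Gamma(m,h)-\tau$. By (1) and the Lipschitz bound, $A_+\le2\kappa|g|$. Moreover, $A=D_1$ unless $w$ is deficient, in which case $|A-D_1|\le1\le|g|$. Since $|\mathbb ED_1|\le\|v_I\|$,

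$$\mathbb E|A|=2\mathbb EA_+-\mathbb EA\le(4\kappa+1)\mathbb E|g|+\|v_I\|.$$

The uncalibrated error is therefore $O(\kappa\sqrt r)$. Lemma 3 and the choice of $r$ finish the proof. ∎

### A.7 Proof of Theorem 2

Put $\mu=m^*-m$ and $\rho^2=g^2+\mu^2$. We may assume $\beta\le1/(4\kappa)$. Define the local test

$$T_{\rm loc}=3\kappa^4gD_1+\mu D_5/(2\beta).$$

**Step 1: Local estimates.** Suppose $|g|+|\mu|\le1/(2\kappa)$. Then $w$ is not deficient and $|m|\le3$. Both endpoint densities equal $\lambda$, so

$$|D_1-2\lambda g|\le\kappa\rho^2.$$

Let $\gamma_*(t)=\Gamma(t,h^*)$. The quantity $D_5/(2\beta)$ averages $\partial_t\Gamma(t,h)$ over points within $2\beta$ of $m$. Assumption 2 gives

$$\mu\gamma_*'(m)\ge\frac{2\mu^2}{\kappa},\qquad |\gamma_*'(m)|\le2\kappa|\mu|,\qquad \Big|\frac{D_5}{2\beta}-\gamma_*'(m)\Big|\le2\kappa(|g|+2\beta).$$

Use $2\kappa|\mu|(|g|+2\beta)\le\mu^2/\kappa+2\kappa^3g^2+8\kappa^3\beta^2$. If also $|g|\le3r$, we obtain

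$$T_{\rm loc}\ge\frac{\rho^2}{\kappa}-3\kappa^5|g|\rho^2-8\kappa^3\beta^2\ge\frac{\rho^2}{2\kappa}-8\kappa^3\beta^2.$$

The same estimates give $|T_{\rm loc}|\le\kappa^{O(1)}(\rho^2+\beta^2)$ when $|g|+|\mu|\le1/(2\kappa)$. This upper bound holds elsewhere too, because there $\rho^2\ge1/(8\kappa^2)$ and always $|D_5|\le2\kappa\beta$.

**Step 2: Selection.** Put $\mu_0=1/(16\kappa)$ and use the following rule:

- If $|g|>2r$, use $\rho^2$ times the test from the table.
- Otherwise, if $|\mu|>2\mu_0$, use $-\rho^2D_1$.
- Otherwise, use $T_{\rm loc}$.

This requires eleven linear comparisons, each allowed slack $\varsigma$.

In the second case, $|g|\le3r$ and $|\mu|\ge\mu_0$. Moving away from $m^*$, the function $\gamma_*$ is nonincreasing while the window meets $C^*$, and is at most $\alpha$ afterward. Assumption 2 therefore gives $-D_1\ge\mu_0^2/\kappa-6\kappa r\ge\xi$.

In all three cases, the selected test is at least $\xi\rho^2/2-8\kappa^3\beta^2$. Every test has magnitude at most $\kappa^{O(1)}(\rho^2+\beta^2)$.

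**Step 3: Averaging.** Lemma 1, with $\vartheta=\kappa^{-O(1)}$ sufficiently small, produces a polynomial combination $S$ of degree $K=O(\log^2\kappa)$ and size $\kappa^{O(K)}/\beta$. It satisfies

$$S\ge\xi\rho^2/4-\kappa^{O(K)}\beta^2.$$

Lemma 2 gives

$$\mathbb E\rho^2\le\kappa^{O(K)}\beta^2+(B\kappa)^{O(K)}\|v_I\|/\beta.$$

Choose $C_1$ and then $C_2$ sufficiently large. By Proposition 3, $\mathbb E\rho^2\le c\epsilon^2\kappa^{-8}$ with probability at least $1-\delta/2$. The uncalibrated error is $O(\kappa\sqrt{\mathbb E\rho^2})$, and Lemma 3 applies. ∎

### A.8 Proof of Theorem 3

Choose small constants $c_3$, $c_2$ and $c_1$, in this order, each much smaller than the previous one. Implied constants in the volume and distance estimates below do not depend on them. Let $r$ be a sufficiently small multiple of $\epsilon^2$.

**Step 1: Landmarks.** Partition the cube into equal cells of diameter at most $c_1r$. Let $\mathcal W$ consist of the histogram probability densities bounded by $\kappa$.

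For $w\in\mathcal W$, form $C$ by adding cells in decreasing order of $w$ until their mass reaches $\tau$. Then $\tau\le\int_Cw\le\tau+O(c_1r)$. Since the cube has volume $1$, we have $w\ge\alpha$ on $C$. For the same reason, $\lambda\ge\alpha$.

Compute $\rho(z)=|C\triangle C_z|+O(c_1r)$ by counting cell centers. Let $\widehat z$ minimize $\rho$ over a $c_1r$-net of $Z$. Writing $\rho^*=|C\triangle C^*|$, condition (T1) and the triangle inequality give

$$\Xi:=\|z^*-\widehat z\|^2+\rho(\widehat z)^2+r^2\asymp(\rho^*+r)^2.$$

Cover the dyadic annuli about $\widehat z$ by nets. This yields $z_1,\dots,z_N\in Z$, with $N=O_{c_1}(\log(1/r))$, such that every $z\in Z$ is within $c_1(\|z-\widehat z\|+r)$ of one of them.

**Step 2: Windows.** For each $j$, retain the cells whose centers are at distance at least $c_2\rho(z_j)$ from $\partial C_{z_j}$. Let $U_j$ be the union of those centered in $C_{z_j}\setminus C$, and $U_j'$ the union of those centered in $C\setminus C_{z_j}$. Define

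$$V_j=\begin{cases}-\mathbf 1_C,&|U_j'|\le c_3\rho(z_j),\\ \mathbf 1_{C\setminus U_j'},&|U_j|\le c_3\rho(z_j)<|U_j'|,\\ |U_j'|\mathbf 1_{U_j}-|U_j|\mathbf 1_{U_j'},&\text{otherwise.}\end{cases}$$

Suppose $\rho^*\ge r$ and $\|z_j-z^*\|=O(c_1\rho^*)$. By (T1), $\rho(z_j)=(1+O(c_1))\rho^*$. Also $U_j\subseteq C^*\setminus C$ and $U_j'\subseteq C\setminus C^*$, and each inclusion omits volume $O(c_2\rho^*)$. We claim that $D_j=\int V_j(f-w)\ge r^{O(1)}$.

In the first case, $|C^*|-|C|\ge\rho^*/2$, so (1) gives $D_j\ge\alpha\rho^*/2$.

In the second case, $|U_j'|\ge\rho^*/2$. The set $C\setminus U_j'$ has true mass at least $\tau-O(c_3\rho^*)$ and working mass at most $\tau+O(c_1r)-\alpha\rho^*/2$.

In the third case, $\int V_jw\le0$ by the choice of $C$, whereas

$$\int V_jf=|U_j'|\int_{U_j}|f-\lambda|+|U_j|\int_{U_j'}|f-\lambda|\ge r^{O(1)}$$

by (T3). This proves the claim.

**Step 3: Selection.** We use polynomial versions of Shepard's weights [23]. Put

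$$b_j=1+\frac{\|z^*-z_j\|^2}{(c_1r)^2},\qquad \pi_j=\prod_{j'\ne j}b_{j'}^{\,k_0}.$$

Indices with $b_j>2\min_{j'}b_{j'}$ carry at most a fraction $N2^{-k_0}$ of the weight. When $\rho^*\ge r$, all other indices satisfy the hypothesis of Step 2. Since $|D_j|\le2$, some $k_0=O(\log(1/r))$ makes $S=\sum_j\pi_jD_j\ge r^{O(1)}$ whenever $\rho^*\ge r$.

Multiply $S$ by $(\Xi/r)^l$, with $l=O(\log^2(1/r))$. Exactly as in (4), the product is at least

$$r^{O(1)}\big(\mathbf 1\{\rho^*\ge C'\sqrt r\}-r\big)$$

for a constant $C'$. It has degree $K=O(\log^2(1/r))$ and size $r^{-O(K)}$.

**Step 4: Learning.** Run steps 1–3 of Algorithm 1 with these windows. Use the landmarks $(z_1,\dots,z_N,\widehat z,\rho(\widehat z))$, scaled into the unit ball, and return the set $C$ of the selected iterate.

The proof of Proposition 3 applies because the cell averages of $f$ belong to $\mathcal W$. It gives $\mathbb E\|v_I\|^2=O(N^2/\sqrt n)$. Lemma 2 applies with an additional factor $N^{O(K)}$. For $n=\delta^{-2}(B/r)^{O(K)}$, we obtain $\mathbb E_X\rho^*=O(\sqrt r)\le\epsilon$ with probability at least $1-\delta$. ∎

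### A.9 Proof of Theorem 4

For small $\epsilon$, choose an integer $M\in[1/(200\epsilon),1/(100\epsilon)]$ with $\operatorname{dist}(\tau M,\mathbb Z)\ge1/4$. This is possible because successive values of $\tau M$ modulo $1$ move by $\alpha\le1/3$. Put $k=\lfloor\alpha M/2\rfloor-1$ and $d=\lfloor B^2\rfloor k$.

Let $X$ be uniform on $\{\pm1\}^d$, with $\varphi(x)=(1,x/\sqrt d)/\sqrt2$. For a $k$-element set $T$, put $\chi_T(x)=\prod_{j\in T}x_j$ and

$$f_T(y\mid x)=\tfrac12+\tfrac14\chi_T(x)\cos(\pi My),\qquad y\in[-1,1].$$

**Realizability.** For intervals inside $[-1,1]$,

$$\Gamma(m,h;x)=h+\frac{\chi_T(x)\cos(\pi Mm)\sin(\pi Mh)}{2\pi M}.$$

This is at most $h+|\sin(\pi Mh)|/(2\pi M)$, which is strictly increasing in $h$. Let $h^*$ make this upper bound equal to $\tau$. The bound is attained at

$$m^*(x)=\frac{e+\#\{j\in T:x_j=-1\}}{M},$$

where $e\in\{0,1\}$ is determined by the sign of $\sin(\pi Mh^*)$.

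This center is affine in $x$, with $\|\theta_m\|^2\le1+d/(2k)\le B^2$. The radius is constant, so (R1) holds. Since $0\le m^*\le\alpha/2$ and $f_T\ge1/4$, condition (R2) holds with $\kappa=2/\alpha$.

**An accurate band reveals the parity.** We have $M(\tau-h^*)<1/6$, so $\operatorname{dist}(Mh^*,\mathbb Z)\ge1/12$. Consequently, $\tau-h^*\ge1/(8\pi M)$.

For any band $C$, define

$$u(x)=\frac{\pi M}{2}\int_{C(x)\cap[-1,1]}\cos(\pi My)\,dy\in[-1,1].$$

Its conditional coverage is at most $h(x)+\chi_T(x)u(x)/(2\pi M)$. If its error is at most $\epsilon\le1/(16\pi M)$, then $\mathbb E[\chi_Tu]\ge1/8$. By Parseval's identity, a fixed band is accurate for at most $64$ sets $T$.

**Counting queries.** Consider the reference distribution in which $Y$ is uniform and independent of $X$. For each query, the change in expectation under $f_T$ is the $T$-th Fourier coefficient of a function bounded by $1$. It exceeds $\upsilon$ in magnitude for at most $\upsilon^{-2}$ sets $T$.

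Return the reference answer whenever it is permitted. For uniformly random $T$, the success probability is then at most

$$\frac{N_q\upsilon^{-2}+64}{\binom dk}.$$

Finally, $\binom dk\ge B^k$ and $k=\Omega_\alpha(1/\epsilon)$. ∎
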